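\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Appending columns to the LASSO]{On the number of columns one must append to the design for the LASSO to predict at the fast rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Exhaustive search over the at most $p^s$ supports of size $s$ has prediction error $O(\sigma^2s\log p)$ for every design with $p$ columns. It has been proposed to obtain the same guarantee from the LASSO by appending columns to the design. We show that this costs almost as much as exhaustive search. For an explicit design, $p^{s^{1-o(1)}}$ columns are needed to come within a factor $s^{o(1)}$ of the fast rate, however the columns and the tuning parameter are chosen. For a second design, with nearly orthonormal true columns, every convex penalty with a semidefinite representation of size $p^{s^\alpha}$, $\alpha<6/\omega-2$, misses the fast rate by a power of $s$. Here $\omega$ is the exponent of matrix multiplication. Both results are unconditional.
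\end{abstract}

\maketitle

\section{Introduction}

Consider the linear model
\[
y=X\beta+\epsilon ,
\]
with a known design $X\in\R^{n\times p}$, an $s$-sparse vector $\beta$ and noise $\epsilon\sim\mathcal N(0,\sigma^2I)$. Best subset selection and exponential weighting estimate $X\beta$ with squared error $O(\sigma^2s\log p)$, whatever the design \cite{RWY,RT}. The LASSO \cite{Tib} is far cheaper, but it reaches this \emph{fast rate} only under conditions such as incoherence or a restricted eigenvalue bound \cite{BRT,CP}.

Chr\'etien \cite{Chr} proposed to remove these conditions by appending a matrix $X_0\in\R^{n\times p_0}$ to the design, that is, by computing
\begin{equation}\label{lasso}
\hat\beta_\lambda\in\operatorname*{argmin}_{b\in\R^{p+p_0}}\ \tfrac12\|y-X_\sharp b\|_2^2+\lambda\|b\|_1,\qquad X_\sharp=[X,X_0].
\end{equation}
His matrix $X_0$ is random and $p_0$ is polynomial in $n$. The argument in \cite[Section 3.2]{Chr} relies on the inequality $\sigma_{\min}(X_I^tX_S)\ge\sigma_{\min}(X_I)\sigma_{\min}(X_S)$, which fails when the two ranges are orthogonal. The idea remains attractive, especially if $X_0$ is tailored to $X$. Kelner, Koehler, Meka and Rohatgi \cite{KKMR3} developed it under the name of feature adaptation, showed that it succeeds when $X^tX$ has few outlying eigenvalues, and asked how large the dictionary must be in general.

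The known lower bounds do not answer this question. The bound of Zhang, Wainwright and Jordan \cite{ZWJ2} concerns penalties that are separable in the original coordinates, and their example is repaired by a change of basis. The bounds of \cite{KKMR1,KKMR2} concern penalties $\|Db\|_1$ in the original variables. The hardness results of \cite{GV,ZWJ1} are conditional and require an output that is sparse in the columns of $X$. Those of \cite{BDT} allow dense outputs, but they are conditional and use a random design with unknown covariance. On the positive side, efficient prediction with $\mathrm{poly}(s,\log p)$ observations is possible when the support is random \cite{CMS}.

We prove that (\ref{lasso}) needs $p^{s^{1-o(1)}}$ columns to attain the fast rate on every design (Theorem \ref{main}). This is nearly the number of models visited by exhaustive search. We also prove a lower bound of the form $p^{s^\alpha}$ on the size of any semidefinite penalty that does so (Theorem \ref{sdp}).

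The hard designs come from fast algorithms for multilinear maps. Such an algorithm rewrites a sum of many orthogonal terms as a sum of few terms that largely cancel. The few terms will be columns of $X$, so the signal is sparse. The many terms make it look like noise to any dictionary of moderate size. For Theorem \ref{main} we use the fast subset convolution of Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK}, and for Theorem \ref{sdp} fast matrix multiplication.

Section \ref{res} introduces an index measuring how much a random signal resembles noise, and states the results on the LASSO. They are proved in Section \ref{pf}. Section \ref{semi} treats semidefinite penalties, and an appendix proves a lemma used there.

\subsection{Notations and preliminary facts}
A vector is $s$-sparse if it has at most $s$ nonzero components. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $B_2$ for the Euclidean unit ball, and $\xi$ for a standard Gaussian vector. A set $\cK$ has support function $h_\cK(z)=\sup_{u\in\cK}\la z,u\ra$ and Gaussian width $w(\cK)=\E h_\cK(\xi)$. A \emph{prior} is a finitely supported random vector $\mu\in\R^n$, independent of $\epsilon$, with $\frac12\le\|\mu\|_2\le1$. We assume $n\ge8$. We use three standard facts.
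\begin{itemize}
\item[(F1)] Call a $K\times d$ matrix \emph{regular} if its $K$ singular values lie in $[0.9\sqrt d,1.1\sqrt d]$. There is an integer $C_0\ge2$ such that, for $d\ge C_0K$, a uniform sign matrix is regular with probability at least $0.9$ \cite[Theorem 4.6.1]{Ver}.
\item[(F2)] If $x$ is a uniform sign vector and $\mathcal A$ is convex, then $\bP(x\in\mathcal A)\,\bP(\mathrm{dist}(x,\mathcal A)>t)\le e^{-t^2/16}$ \cite{Tal1}. Hence a convex $L$-Lipschitz function $f\ge0$ satisfies $\|f(x)\|_{L^j}\le2\E f(x)+CL\sqrt j$ for $j\ge1$.
\item[(F3)] If $f$ is $L$-Lipschitz, then $f(\xi)$ has variance at most $L^2$, and each tail of $f(\xi)-\E f(\xi)$ is bounded by $e^{-t^2/(2L^2)}$.
\end{itemize}

\section{Main results}\label{res}

\subsection{An index for priors}

\begin{defi}
For $q\ge2$, the index of a prior $\mu$ is
\[
\Gamma_q(\mu)=\sup_{2\le j\le q}\ \sup_{\|v\|_2=1}\ \frac1j\,\|\la\mu,v\ra\|_{L^j}^2 .
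\]
\end{defi}

Up to the moment of order $q$, the marginals of $\mu$ are thus as small as those of a random unit vector in dimension $1/\Gamma_q(\mu)$. The next proposition gives a sparse prior for which this dimension exceeds $s\log p$, even though $q$ is almost as large as $s\log p$.

\begin{prop}\label{prior}
Let $1\le k\le m/3$ be integers, $K=2^m$, $d=C_0K$ and $n=\binom mkd^2$. There are a matrix $X\in\R^{n\times p}$ with unit columns and $\log p\le Cdm$, and a prior $\mu$ whose values are linear combinations of at most $(m+1)K$ columns of $X$, such that
\[
\Gamma_q(\mu)\le\frac{Cm\,e^{-k^2/m}}{dK}\qquad\text{for } q=dKe^{-4k}.
\]
\end{prop}

\subsection{A lower bound on the prediction error based on $\Gamma_q(\mu)$}

Let $Z$ be a matrix with $n$ rows and $g$ a convex function with values in $\R\cup\{+\infty\}$. The \emph{path} of $(Z,g)$ at $y$ is the set of all $Z\hat b$ such that $g(\hat b)<\infty$ and $\hat b$ minimizes $\|y-Zb\|_2$ over $\{b:g(b)\le g(\hat b)\}$. It contains the fitted values of the penalized, constrained and square-root estimators, for all values of their tuning parameters.

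\begin{prop}\label{bound}
Let $\mu$ be a prior, $f=6\sigma\sqrt n\,\mu$ and $y=f+\epsilon$. Let $Z$ have at most $M$ columns, $M\ge2$, and assume that
\[
\log n\le R\le\frac{c}{\Gamma_{16\log M}(\mu)\,\log^4n}.
\]
Then, with probability at least $1-2/\log n$, every point $\hat y$ of the path of $(Z,\|\cdot\|_1)$ satisfies $\|\hat y-f\|_2^2>\sigma^2R$.
\end{prop}

Together, the two propositions give our main theorem.

\begin{theo}\label{main}
There is an absolute constant $C$ with the following property. Let $s\ge C$ be an integer, let $1\le A\le s^{1/10}$, and set
\[
\kappa=\exp\Big(-C\sqrt{\log s\cdot\log(A\log s)}\Big).
\]
There are a design $X\in\R^{n\times p}$ with unit columns, $n\le s^3$ and $\log p\le Cs$, and a random $s$-sparse vector $\beta$, such that for every $X_0\in\R^{n\times p_0}$ with
\[
p+p_0\le p^{\kappa s},
\]
the following holds with probability at least $1-2/\log s$. For all $\lambda>0$ and all solutions of {\rm(\ref{lasso})},
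\[
\|X_\sharp\hat\beta_\lambda-X\beta\|_2^2>A\,\sigma^2s\log p .
\]
\end{theo}

\subsection{Comments}
For $A=s^{o(1)}$ the threshold is $p^{s^{1-o(1)}}$. Even if one accepts a loss $A=s^\eta$, one needs $p^{s^{1-O(\sqrt\eta)}}$ columns.

The appended columns may have any lengths and may depend on $X$, $s$ and $\sigma$ in any way. They may also be random, independently of $(\beta,\epsilon)$, because the law of $\beta$ does not depend on $X_0$. The parameter $\lambda$ may be chosen with knowledge of $y$ and $\beta$. Since $Z$ is arbitrary in Proposition \ref{bound}, reweighting or deleting columns of $X$ does not help.

The same design is hard for feature adaptation. In \cite{KKMR3}, a dictionary of $M$ unit vectors such that every sparse signal has correlation at least $\gamma$ with one of them yields a weak learner using $O(\gamma^{-2}\log M)$ samples. Moments of order $2+\log M$ give $\gamma^2\le C\Gamma_{16\log M}(\mu)\log M$. So, for our design, $\gamma^{-2}\log M\ge As\log p$ whenever $2\le M\le p^{\kappa s}$.

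We make no claim about procedures that build their dictionary or penalty from $y$, nor about arbitrary algorithms.

\section{Proofs}\label{pf}

\subsection{Proof of Proposition \ref{prior}}

\subsubsection{The prior and the design}
Index the coordinates of $\R^K$ by the subsets of $\{1,\dots,m\}$. For such a subset $z$, let $T_z$ be the $K\times K$ matrix whose $(x,x')$ entry is $1$ if $x\cap z=\emptyset$ and $x'=x\cup z$, and $0$ otherwise. These matrices have disjoint supports, and
\[
F:=\sum_{|z|=k}\|T_z\|_F^2=\binom mk2^{m-k}.
\]
For $U,V\in\R^{K\times d}$ put
\[
\Theta(U,V)=(U^tT_zV)_{|z|=k}\in\R^n .
\]
Let $U,V$ be independent uniform sign matrices conditioned to be regular, and let $\mu=\Theta(U,V)/(1.21\,d\sqrt F)$. By regularity, $\mu$ is a prior.

If $|z|=k$, then $(T_z)_{x,x'}=1$ exactly when $x'$ is the symmetric difference of $x$ and $z$ and $|x'|=|x|+k$. Let $U_x,V_x\in\R^d$ be the rows of $U,V$, and let $\chi$ run over the $K$ characters of $\mathbb Z_2^m$. Orthogonality of characters gives the identity of \cite{BHKK}, in its Fourier form:
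\[
\Theta(U,V)=\frac1K\sum_\chi\sum_{l=0}^{m-k}(\chi(z))_{|z|=k}\otimes\Big(\sum_{|x|=l}\chi(x)U_x\Big)\otimes\Big(\sum_{|x|=l+k}\chi(x)V_x\Big).
\]
Take as columns of $X$ the normalizations of all vectors $(\chi(z))_{|z|=k}\otimes u\otimes v$, with $u,v$ nonzero in $\{-K,\dots,K\}^d$. Then $p\le K(2K+1)^{2d}$, and $\mu$ is a combination of at most $(m+1)K$ columns.

\subsubsection{Small subspaces carry little of the signal}

\begin{lemm}\label{sse}
Let $\theta=k/m$. If $0\preceq P,Q\preceq I$ are $K\times K$ matrices with traces at most $\delta K$, then
\[
\sum_{|z|=k}\tr(PT_zQT_z^t)\le(m+1)\,F\,e^{\theta^2m}\,\delta^{1+\theta/2}.
\]
\end{lemm}

The gain $\delta^{\theta/2}$ is of first order in $\theta$, while the loss $e^{\theta^2m}$ is of second order. This is why $\delta$ can be as large as $K^{-o(1)}$.

\begin{proof}
Let $N=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, and define $\Phi(Y)=(1-\theta)Y+2\theta NYN^t$ on $2\times2$ matrices. Since $T_z$ is the tensor product of $N$ on the coordinates in $z$ and $I$ on the others,
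\[
\Phi^{\otimes m}(Q)=\sum_z(1-\theta)^{m-|z|}(2\theta)^{|z|}T_zQT_z^t .
\]
All terms are positive semidefinite, and $\binom mk\theta^k(1-\theta)^{m-k}\ge1/(m+1)$. Hence
\begin{equation}\label{tilt}
\frac1F\sum_{|z|=k}\tr(PT_zQT_z^t)\le\frac{m+1}K\tr\big(P\,\Phi^{\otimes m}(Q)\big).
\end{equation}

Let $I,S_1,S_2,S_3$ be the Pauli matrices, with $S_3=\mathrm{diag}(1,-1)$. They are orthonormal for the normalized trace, and
\[
\Phi(I)=I+\theta S_3,\qquad\Phi(S_3)=-\theta I+(1-2\theta)S_3,\qquad\Phi(S_i)=(1-\theta)S_i\quad(i=1,2).
\]
Put $\rho=\sqrt{1-\theta}$, and let $D$ be the map that fixes $I$ and multiplies each $S_i$ by $\rho$. Then $\Phi=D\Psi D$, where $\Psi$ fixes $S_1,S_2$ and acts on the span of $I,S_3$ by
\[
\begin{pmatrix}1&-u\\u&v\end{pmatrix},\qquad u=\frac\theta\rho,\quad v=\frac{1-2\theta}{1-\theta}\in[0,1].
\]
Changing the sign of the second column makes this matrix symmetric. Its norm is therefore
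\[
\frac{1-v}2+\sqrt{\frac{(1+v)^2}4+u^2}\le1+\frac{u^2}{1+v}=1+\frac{\theta^2}{2-3\theta}\le1+\theta^2 .
\]
So $\Psi^{\otimes m}$ has norm at most $e^{\theta^2m}$ for the Frobenius inner product.

Write $|Y|_a=(K^{-1}\tr|Y|^a)^{1/a}$. The hypercontractive inequality of Montanaro and Osborne \cite{MO} states that $|D^{\otimes m}Y|_2\le|Y|_a$ for Hermitian $Y$ and $a=1+\rho^2$. Here $a=2-\theta$. Since $D$ is self-adjoint,
\[
K^{-1}\tr\big(P\,\Phi^{\otimes m}(Q)\big)\le e^{\theta^2m}|P|_a|Q|_a\le e^{\theta^2m}\min(\delta,1)^{2/a}.
\]
As $2/a\ge1+\theta/2$, the lemma follows from (\ref{tilt}).
\end{proof}

\subsubsection{Deviations of a linear form}
In this step $U,V$ are unconditioned sign matrices. For real $j\ge1$ put
\[
\mathcal U_j=\{U_0\in\R^{K\times d}:\|U_0\|\le4\sqrt d,\ \|U_0\|_F\le4\sqrt j\}.
\]
For any seminorm $\phi$, outside an event of probability $2e^{-j}$,
\begin{equation}\label{split}
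U\text{ regular}\quad\Longrightarrow\quad\phi(U)\le4\,\E\phi(U)+\max_{\mathcal U_j}\phi .
\end{equation}
Indeed, the convex set $\{\phi\le4\E\phi(U),\ \|\cdot\|\le2\sqrt d\}$ has probability at least $1/2$. By (F2), $U$ is within distance $4\sqrt j$ of it, except with probability $2e^{-j}$. If $U$ is regular, its difference with the nearest point then lies in $\mathcal U_j$.

Fix a unit vector $v\in\R^n$ and let $B(U,V)=\la\Theta(U,V),v\ra$. Since the $T_z$ have disjoint supports, this bilinear form has Hilbert--Schmidt norm $h=2^{(m-k)/2}$. Conditionally on $V$, (\ref{split}) bounds $|B(U,V)|$ by the seminorm
\[
\phi(V)=4\,\E_U|B(U,V)|+\max_{U_0\in\mathcal U_j}|B(U_0,V)| .
\]
By Cauchy--Schwarz, $\E\phi(V)\le8h\sqrt j$, and $\E_U|B(U,V_0)|\le4h\sqrt j$ for $V_0\in\mathcal U_j$. Now apply (\ref{split}) to $V$. Outside an event of probability $4e^{-j}$, if $U$ and $V$ are regular, then
\[
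|B(U,V)|\le48h\sqrt j+\max_{U_0,V_0\in\mathcal U_j}\|\Theta(U_0,V_0)\|_2 .
\]
Lemma \ref{sse}, with $P=U_0U_0^t/(16d)$, $Q=V_0V_0^t/(16d)$ and $\delta=j/(dK)$, bounds the last term. Conditioning on regularity at most doubles probabilities, so
\[
\bP\big(\la\mu,v\ra^2>C\psi(j)\big)\le8e^{-j},\qquad\psi(j)=\frac{j}{\binom mkd^2}+m\,e^{k^2/m}\Big(\frac j{dK}\Big)^{1+k/(2m)} .
\]
This holds for all $j\ge1$, and $\psi(tj)\le t^2\psi(j)$ for $t\ge1$. Integrating the tail gives $\|\la\mu,v\ra\|_{L^j}^2\le C\psi(j)$. For $j\le dKe^{-4k}$ we have $(j/(dK))^{k/(2m)}\le e^{-2k^2/m}$. Moreover $\binom mk\ge3^k\ge e^{k^2/m}$ and $d\ge K$. Thus $\psi(j)/j\le(m+1)e^{-k^2/m}/(dK)$. \qed

\subsection{Proof of Proposition \ref{bound}}

\subsubsection{From the path to a Gaussian width}
The link between convex denoising and Gaussian widths is classical; see \cite{CJ}. We need a version that holds along the whole path.

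\begin{lemm}\label{path}
Let $\mu$ be a prior, $f_0\in\R^n$, $f=f_0+6\sigma\sqrt n\,\mu$ and $y=f+\epsilon$. Let $0<R\le n/4$ and $\delta\in(0,1)$. For $r\in\R$ put
\[
\cK_r=\big\{u\in B_2:\ \|Zb-f_0-6\sigma\sqrt n\,u\|_2\le\sigma\sqrt R\ \text{ for some $b$ with }g(b)\le r\big\}.
\]
Assume that $w(\cK_r)\ge7\sqrt R$ whenever $\bP(\mu\in\cK_r)\ge\delta$. Then, with probability at least $1-\delta-2e^{-2R}$, every point $\hat y$ of the path of $(Z,g)$ satisfies $\|\hat y-f\|_2^2>\sigma^2R$.
\end{lemm}

\begin{proof}
Take $\sigma=1$ and put $a=6\sqrt n$. For a value $u$ of $\mu$ let $E_u=\{r:u\in\cK_r\}$. Since $\cK_r$ increases with $r$, these sets are totally ordered by inclusion. Call $u$ exceptional if $\bP(E_\mu\supseteq E_u)<\delta$. By considering an exceptional $u$ with smallest $E_u$, we see that the exceptional values have total probability less than $\delta$.

Condition on a value $\mu=u_0$ that is not exceptional. Then $w(\cK_r)\ge7\sqrt R$ for all $r\in E_{u_0}$. By (F3) with $L=2$, each of the events
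\[
\Omega_r=\Big\{\sup_{u\in\cK_r}\la\epsilon,u-u_0\ra\le3\sqrt R\Big\},\qquad r\in E_{u_0},
\]
has probability at most $e^{-2R}$. They are nested, so the same bound holds for their union. Also $\bP(\|\epsilon\|_2>2\sqrt n)\le e^{-n/2}\le e^{-2R}$.

Suppose that $\|\epsilon\|_2\le2\sqrt n$ and that a point $\hat y=Z\hat b$ of the path is within $\sqrt R$ of $f$. Then $r=g(\hat b)\in E_{u_0}$. Let $u\in\cK_r$, with witness $b$. Since $\hat y$ is the projection of $y$ onto the convex set $Z\{g\le r\}$, we have $\la y-\hat y,Zb-\hat y\ra\le0$. Here $y-\hat y=\epsilon+e$ and $Zb-\hat y=a(u-u_0)+e'$, with $\|e\|_2\le\sqrt R$ and $\|e'\|_2\le2\sqrt R$. Hence
\[
a\la\epsilon,u-u_0\ra\le2a\sqrt R+2\sqrt R\,(2\sqrt n+\sqrt R)\le3a\sqrt R ,
\]
so $\Omega_r$ occurs.
\end{proof}

\subsubsection{Comparing the prior with the noise}
Put $\Gamma=\Gamma_{16\log M}(\mu)$. We claim that every symmetric set $T\subset\R^n$ with at most $2M$ points satisfies
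\begin{equation}\label{chain}
\E\,h_T(\mu)\le C\sqrt\Gamma\,w(T).
\end{equation}
By the majorizing measure theorem \cite{Tal2}, there are subsets $T_l\subset T$ with $|T_0|=1$, $|T_l|\le2^{2^l}$ and $\sum_l2^{l/2}\mathrm{dist}(t,T_l)\le Cw(T)$ for all $t\in T$. Let $l_0$ be the first index with $2^{2^{l_0}}\ge2M$. We may take $T_{l_0}=T$.

For $1\le l\le l_0$ put $j_l=2^{l+1}\le16\log M$. There are at most $2^{j_l}$ differences $v\in T_l-T_{l-1}$, and each satisfies $\bP(|\la\mu,v\ra|>u\sqrt{j_l\Gamma}\,\|v\|_2)\le u^{-j_l}$. For $u\ge4$, the probability that any of these events occurs is at most $\sum_l(2/u)^{j_l}\le Cu^{-2}$. Write $t\in T$ as the telescoping sum of its nearest points in the $T_l$, and integrate over $u$. With $T_0=\{t_0\}$, this gives $\E\max_t\la\mu,t-t_0\ra\le C\sqrt\Gamma\,w(T)$. Finally $\E\la\mu,t_0\ra\le\sqrt{2\Gamma}\|t_0\|_2$, and $\|t_0\|_2\le Cw(T)$ by symmetry. This proves (\ref{chain}).

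\subsubsection{Control of long columns}
For $f_0=0$, $g=\|\cdot\|_1$ and $R\le n/4$, a nonempty set $\cK_r$ satisfies
\[
P\cap B_2\subset\cK_r\subset P+\tfrac16B_2,
\]
where $P$ is a symmetric polytope with at most $2M$ vertices. Put $w=w(\cK_r)$. The vertices may be very long, so $w$ does not control $w(P)$. We shorten them by a linear map.

We have $h_{P\cap B_2}(\xi)=\inf_z\{h_P(z)+\|\xi-z\|_2\}$. Choose a measurable $z(\xi)$ attaining this infimum up to $1$. By (F3), both $h_P(z(\xi))$ and $\|\xi-z(\xi)\|_2$ have $L^2$ norm at most $w+2$. Let $J=\E\,z(\xi)\xi^t$, so that $J\xi$ is the component of $z(\xi)$ of Hermite degree one. Bessel's inequality gives
\[
\|I-J\|_F\le w+2 .
\]
Pisier's theorem \cite[Theorem 2.5]{Pis} states that the projection onto Hermite degree one has norm at most $C\log n$ on $L^2$ functions with values in a normed space of dimension at most $n$. We apply it to $h_P$, modulo its kernel, and get $\E h_P(J\xi)\le C(w+2)\log n$. Then (\ref{chain}), for the image under $J^t$ of the vertices of $P$, yields
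\[
\E\,h_P(J\mu)\le C\sqrt\Gamma\,(w+2)\log n .
\]

\subsubsection{Summing up}
If $\mu\in\cK_r$, take $u\in P$ with $\|\mu-u\|_2\le1/6$. Then $\la\mu,u\ra\ge1/6$ and $\|u\|_2\le2$, so
\[
h_P(J\mu)\ge\la J\mu,u\ra\ge\tfrac16-2\|(I-J)\mu\|_2 .
\]
Moreover $\E\|(I-J)\mu\|_2^2\le2\Gamma\|I-J\|_F^2$. Since $h_P\ge0$, taking expectations gives
\[
\bP(\mu\in\cK_r)\le C\sqrt\Gamma\,\big(w(\cK_r)+2\big)\log n .
\]
Let $\delta=1/\log n$. If the constant $c$ in the proposition is small enough, $\bP(\mu\in\cK_r)\ge\delta$ forces $w(\cK_r)+2\ge9\sqrt R$, hence $w(\cK_r)\ge7\sqrt R$. Also $R\le n/4$, because $\Gamma\ge1/(8n)$. Lemma \ref{path} applies, and $2e^{-2R}\le1/\log n$. \qed

\subsection{Proof of Theorem \ref{main}}
Let $m$ be the largest integer with $(m+1)2^m\le s$, and let $k=\lceil\sqrt{m\log(Am^8)}\,\rceil$. Since $A\le s^{1/10}$, we have $k\le m/3$ for large $s$. Take $X$, $\mu$ and $q$ from Proposition \ref{prior}, and an $s$-sparse $\beta$ with $X\beta=6\sigma\sqrt n\,\mu$. For large $s$,
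\[
s\le n\le s^3,\qquad\log p\le Cs,\qquad s\log p\le Cm^2dK .
\]
Put $R=As\log p\ge\log n$. Then $R\,\Gamma_q(\mu)\le CAm^3e^{-k^2/m}\le Cm^{-5}$, which is at most $c/\log^4n$ for large $s$. If the constant in the definition of $\kappa$ is large enough, $M=p+p_0$ satisfies
\[
16\log M\le16\kappa s\log p\le dKe^{-4k}=q .
\]
Proposition \ref{bound}, with $Z=X_\sharp$, completes the proof. \qed

\section{Replacing the $\ell_1$ norm with a semidefinite penalty}\label{semi}

One may hope to do better by changing the penalty as well as the columns. A set has a \emph{lift of size $M$} if it equals $\{u:\exists z,\ \mathcal F(u,z)\succeq0\}$ for an affine map $\mathcal F$ into the symmetric $M\times M$ matrices. We say that $g$ has size $M$ if each of its sublevel sets has such a lift. The generalized LASSO, the group LASSO, the elastic net and nuclear norm penalties have size polynomial in their natural dimensions.

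Let $\omega$ be the infimum of the $\tau$ such that, for some $b\ge2$, the tensor of $b\times b$ matrix multiplication has rank at most $b^\tau$. It is the same over $\mathbb Q$ and over $\mathbb C$ \cite[Chapter 15]{BCS}.

\begin{theo}\label{sdp}
Let $\omega<\tau<3$, $0<\alpha<6/\tau-2$ and $\eta>0$. For infinitely many $s$, there are a design $X\in\R^{n\times p}$ with unit columns and $n,\log p\le s^{O(1)}$, and a random $s$-sparse $\beta$ whose support $S$ always satisfies $\|X_S^tX_S-I\|\le\eta$, with the following property. For every matrix $Z$ and every convex $g$ of size at most $p^{s^\alpha}$, with probability at least $1-2/\log s$, every point $\hat y$ of the path of $(Z,g)$ satisfies
\[
\|\hat y-X\beta\|_2^2>\sigma^2\,s^{3/\tau-\alpha/2}\log p .
\]
\end{theo}

The exponent $3/\tau-\alpha/2$ exceeds $1$. The bound $\omega<2.372$ \cite{VXXZ} allows $\alpha=0.52$, and the bound $\omega\le9/4$ of the preprint \cite{OAI} allows any $\alpha<2/3$. If $\omega=2$, any $\alpha<1$ is allowed. The theorem also shows that no bound of order $\sigma^2s\log(p+p_0)/\sigma_{\min}(X_S)$, as sought in \cite{Chr}, can hold with polynomially many appended columns.

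\subsection{A second index}
For an independent copy $\mu'$ of $\mu$, put
\[
\Gamma_q^*(\mu)=\sup_{1\le j\le q}\ \frac1j\,\|\la\mu,\mu'\ra\|_{L^j}.
\]
Such overlap moments govern the low-degree likelihood ratio \cite{KWB}. Taking $j=2$ gives $\Gamma^*_q(\mu)\ge1/(8\sqrt n)$ for $q\ge2$.

\begin{prop}\label{lift}
If $\cK\subset B_2$ is nonempty and has a lift of size $M\ge n$, then
\[
\bP(\mu\in\cK)\le C\sqrt{\Gamma^*_{12\log M}(\mu)}\ \big(w(\cK)+1\big)\log n .
\]
\end{prop}

The proof follows the scheme of Lee, Raghavendra and Steurer \cite{LRS} (see also \cite{KL}), in which a dual certificate is approximated by a square of low degree. We test that square against a truncated planted density, as in \cite{BHK,BR}. On the cube $\{-1,1\}^N$, let $\mathsf T_\rho$ be the operator multiplying each monomial $x^S$ by $\rho^{|S|}$. Matrix-valued functions are measured in the Frobenius norm.

\begin{lemm}\label{root}
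There is $c_0\in(0,1)$ such that the following holds for all integers $N\ge2$ and $q\ge1$, with $\rho=c_0/\log(N+1)$. If $\Lambda$ maps $\{-1,1\}^N$ to positive semidefinite $M\times M$ matrices of trace at most $1$, there is a matrix polynomial $Y$ of degree at most $q$ with
\[
\|\mathsf T_\rho\Lambda-YY^t\|_{L^2}\le4N\sqrt M\,e^{-q}.
\]
\end{lemm}

A statement of this kind appears in \cite[Theorem 3.4]{BI}. The appendix gives a direct proof with the parameters we need.

\begin{proof}[Proof of Proposition \ref{lift}]
Put $q=\lceil5\log M\rceil$, $N=64n^2$ and $t^2=1/(16\Gamma^*_{12\log M}(\mu))\le\sqrt n/2$. Let $\iota:\R^n\to\R^N$ be the isometry that repeats each coordinate $64n$ times and divides by $8\sqrt n$. Let $x$ be uniform on $\{-1,1\}^N$.

\emph{First step: the planted density.}
The function $\prod_i(1+t(\iota\mu)_ix_i)$ is nonnegative. Let $L_\mu$ be its part of degree at most $2q$. Then $\E_xL_\mu L_{\mu'}=\sum_{j\le2q}e_j(a)$, where $e_j$ is the elementary symmetric polynomial and $a_i=t^2(\iota\mu)_i(\iota\mu')_i$. Note that $\sum a_i=t^2\la\mu,\mu'\ra$ and $\|a\|_2\le1/16$.

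For complex $\zeta$ with $|\zeta|=r$ we have $|\prod(1+\zeta a_i)|\le\exp(r|\sum a_i|+r^2\|a\|_2^2/2)$. For $j\ge1$ and $a\ne0$, Cauchy's estimate with $r=j/(|\sum a_i|+\sqrt j\|a\|_2)$ gives
\[
|e_j(a)|\le e^j\Big(\frac{t^2|\la\mu,\mu'\ra|}j+\frac1{16}\Big)^j .
\]
Hence $\E|e_j(a)|\le(e/8)^j$ for $j\le2q\le12\log M$. Expanding the square, we get, for any function $\phi$ with values in the unit ball of a Euclidean space,
\begin{equation}\label{low}
\big\|\E_\mu[L_\mu\,\phi(\mu)]\big\|_{L^2}^2\le\sum_j(e/8)^j\le2 .
\end{equation}

\emph{Second step: duality.}
We may assume $\delta=\bP(\mu\in\cK)>0$. For each value $\mu\in\cK$ choose $z_\mu$ with $B_\mu=\mathcal F(\mu,z_\mu)\succeq0$. Let $\mathcal A$ be the affine hull of the points $(\mu,z_\mu)$, and $(\bar u,\bar z)$ their mean given $\mu\in\cK$. On $\mathcal A$, the range of $\mathcal F$ lies in that of $\mathcal F(\bar u,\bar z)$. After restriction to this range and a congruence, we may assume $\mathcal F(\bar u,\bar z)=I$. (If the range is zero, replace $\mathcal F$ by the scalar $1$.) By Markov's inequality, the event $\Omega=\{\mu\in\cK,\ \tr B_\mu\le2M\}$ has probability at least $\delta/2$.

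Let $H(x)=\sup\{\la x,\iota u\ra:(u,z)\in\mathcal A,\ \mathcal F(u,z)\succeq0\}$. This program is strictly feasible and has finite value. By semidefinite duality there is $\Lambda(x)\succeq0$ with
\begin{equation}\label{dual}
H(x)-\la x,\iota u\ra=2\sqrt N\,\tr\big(\Lambda(x)\mathcal F(u,z)\big)\qquad\text{on }\mathcal A .
\end{equation}
Evaluating at $(\bar u,\bar z)$ shows that $\tr\Lambda(x)\le1$. Moreover $\la x,\iota\bar u\ra\le H(x)\le h_\cK(\iota^tx)$. Realize $x$ as the sign vector of a standard Gaussian $\xi\in\R^N$, so that $x=\sqrt{\pi/2}\,\E[\xi\mid x]$. Jensen's inequality and (F3) then give $\|H\|_{L^2}\le C(w(\cK)+1)$.

\emph{Third step.}
By Lemma \ref{root}, $\mathsf T_\rho\Lambda=YY^t+\mathcal E$, with $\|\mathcal E\|_{L^2}\le4N\sqrt Me^{-q}$. Apply $\mathsf T_\rho$ to (\ref{dual}) at $(\mu,z_\mu)$, multiply by $1_\Omega L_\mu$, and average over $x$ and $\mu$. The polynomial $\tr(YY^tB_\mu)$ is nonnegative and has degree at most $2q$, so its integral against $L_\mu$ is nonnegative. Also $\E_xL_\mu\la x,\iota\mu\ra=t\|\mu\|_2^2\ge t/4$. Using (\ref{low}) twice, we obtain
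\[
\frac{\rho t\delta}8\le\sqrt2\,\|H\|_{L^2}+2\sqrt N\cdot2\sqrt2M\,\|\mathcal E\|_{L^2}\le C\big(w(\cK)+1\big).
\]
Since $\rho\ge c/\log n$, this is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{sdp}}
Here constants may depend on $\tau$ and $\alpha$.

\subsubsection{The prior and the design}
Choose $\tau'\in(\omega,\tau)$ and a rational decomposition of some $b_0\times b_0$ matrix multiplication tensor with $s_0$ terms, $b_0^2\le s_0\le b_0^{\tau'}$. Clear denominators and take the $\ell$-th Kronecker power, with $\ell$ large. For $b=b_0^\ell$, $s=s_0^\ell$ and $K=b^2$, this gives
\[
T:=\sum_{i,j,k\le b}e_{ij}\otimes e_{jk}\otimes e_{ki}=\sum_{l=1}^sc_l\,u_l\otimes v_l\otimes w_l ,
\]
where the $c_l$ are real and $u_l,v_l,w_l\in\mathbb Z^K$ have $\ell_1$ norms at most $s^C$.

Let $d=K^6$, and let $U,V,W$ be independent $K\times d$ sign matrices conditioned to be regular. Put
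\[
\mu=\nu\,(U\otimes V\otimes W)^tT=\nu\sum_{l=1}^sc_l\,(U^tu_l)\otimes(V^tv_l)\otimes(W^tw_l),\qquad\nu=(1.21\,bd)^{-3/2}.
\]
Since $\|T\|_2^2=b^3$ and $(0.9/1.1)^3>1/2$, this is a prior in $\R^{d^3}$.

Let $n=s+d^3$ and $\zeta>0$. The columns of $X$ are the normalizations of the vectors
\[
(e_l,\ \zeta\nu c_l\,u\otimes v\otimes w)\in\R^s\times\R^{d^3},
\]
one for each $l\le s$ and each triple $u,v,w\in\mathbb Z^d\cap[-s^C,s^C]^d$. Thus $d\le\log p\le Cd\log s$. With $f_0=6\sigma\sqrt n\,\zeta^{-1}(\sum_le_l,0)$, we have
\[
f_0+6\sigma\sqrt n\,(0,\mu)=X\beta
\]
for a vector $\beta$ that uses exactly one column for each $l$. For $\zeta$ small enough, all such supports satisfy $\|X_S^tX_S-I\|\le\eta$. We identify $\mu$ with $(0,\mu)$.

\subsubsection{The overlap}
Let $\mu'$ be built from $U',V',W'$. Rearrange $UU'^t$ into the matrix $G_U$ whose $((i,i'),(j,j'))$ entry is $(UU'^t)_{ij,i'j'}$, and define $G_V,G_W$ in the same way. Then
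\[
|\la\mu,\mu'\ra|=\nu^2|\tr(G_UG_VG_W)|\le\nu^2\|UU'^t\|_F\|VV'^t\|_F\|WW'^t\|_F .
\]
For regular $U$, the function $U'\mapsto\|UU'^t\|_F$ is convex and $2\sqrt d$-Lipschitz, with mean at most $K\sqrt d$ over uniform signs. By (F2), its $L^j$ norm is at most $C\sqrt d\,(K+\sqrt j)$, and conditioning $U'$ to be regular only changes the constant. The three factors are independent and $K^3=\sqrt d$. So, for $q\ge d$,
\[
\Gamma_q^*(\mu)\le\sup_{1\le j\le q}\frac{C(K+\sqrt j)^3}{j\,b^3d^{3/2}}\le\frac{C\sqrt q}{b^3d^{3/2}} .
\]

\subsubsection{Summing up}
Let $M=p^{s^\alpha}\ge n$. A Euclidean ball in $\R^n$ has a lift of size $n+1$. The sets $\cK_r$ of Lemma \ref{path} therefore have lifts of size at most $M+2n+2\le M^2$. With $q=24\log M$, and since $b^3\ge s^{3/\tau'}$,
\[
\frac1{\Gamma_q^*(\mu)}\ge\frac{c\,s^{3/\tau'-\alpha/2}\log p}{\log^{3/2}s}.
\]
Put $R=s^{3/\tau-\alpha/2}\log p$. As $\tau'<\tau$, the product $R\,\Gamma^*_q(\mu)\log^4n$ tends to $0$ with $1/\ell$. In particular $\log n\le R\le n/4$ for large $\ell$. By Proposition \ref{lift}, $\bP(\mu\in\cK_r)\ge1/\log n$ then forces $w(\cK_r)\ge7\sqrt R$. Lemma \ref{path} completes the proof. \qed

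\appendix

\section{Proof of Lemma \ref{root}}

Put $\vartheta=81e^3$, $a=1+1/\log(N+1)\le2$ and $\rho=(a-1)/(2\vartheta^2)$. We take square roots one coordinate at a time and discard the monomials of degree above $q$.

\emph{First step: the construction.}
Let $\mathcal H_i$ be the direct sum of copies of $\R^M$ indexed by the sets $S\subset\{1,\dots,i\}$ with $|S|\le q$. Its dimension is at most $D=M(N+1)^q$. For a vector $v=(v_S)$ put $J_xv=\sum_S\vartheta^{-|S|/2}x^Sv_S$. We build matrices $\Sigma_i\succeq0$ on $\mathcal H_i$ that depend only on $x_{i+1},\dots,x_N$, starting from $\Sigma_0=\Lambda$.

Fix $x_{i+2},\dots,x_N$ and write $\Sigma_i=\Sigma+x_{i+1}\Delta$. Define symmetric matrices $V_0,V_1$ by $V_0\pm V_1=(\Sigma\pm\rho\Delta)^{1/2}$, so that $V_0^2+V_1^2=\Sigma$. Let
\[
G=\begin{pmatrix}V_0\\ \sqrt\vartheta\,V_1\end{pmatrix}:\mathcal H_i\to\mathcal H_i\oplus\mathcal H_i ,
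\]
where the second copy is indexed by the sets $S\cup\{i+1\}$. Then $J_xG=J_x(V_0+x_{i+1}V_1)$, and so
\begin{equation}\label{onestep}
J_xGG^tJ_x^t=J_x(\Sigma+\rho x_{i+1}\Delta)J_x^t .
\end{equation}
Let $\Pi$ be the coordinate projection onto $\mathcal H_{i+1}$, and set $\Sigma_{i+1}=\Pi GG^t\Pi$.

\emph{Second step: $\E\tr\Sigma_i^a$ does not increase.}
The function
\[
\varphi(u)=\tfrac12\tr(\Sigma+u\Delta)^a+\tfrac12\tr(\Sigma-u\Delta)^a-\tr\Sigma^a
\]
is convex on $[0,1]$ and vanishes at $0$, so $\varphi(\rho)\le\rho\varphi(1)$. For $u,v\ge0$,
\[
u^a-v^a-av^{a-1}(u-v)\ge(a-1)\,v^{a-1}(\sqrt u-\sqrt v)^2 .
\]
Indeed, by homogeneity we may take $v=1$, and then use $u^a\ge u+(a-1)u\log u$ and $u\log u-u+1\ge(\sqrt u-1)^2$. Apply this to each eigenvalue $u$ of $\Sigma\pm\rho\Delta$ and each eigenvalue $v$ of $\Sigma$. Sum with weights equal to the squared inner products of the corresponding eigenvectors. This gives
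\[
\varphi(\rho)\ge\frac{a-1}2\sum_\pm\big\|\Sigma^{(a-1)/2}(V_0\pm V_1-\Sigma^{1/2})\big\|_F^2\ge(a-1)\tr(\Sigma^{a-1}V_1^2).
\]
Next, $G^tG=\Sigma+(\vartheta-1)V_1^2\preceq\vartheta\Sigma$. By convexity of $\tr(\cdot)^a$ and operator monotonicity of $u\mapsto u^{a-1}$,
\[
\tr(G^tG)^a-\tr\Sigma^a\le a\vartheta\tr\big((G^tG)^{a-1}V_1^2\big)\le2\vartheta^2\tr(\Sigma^{a-1}V_1^2)\le\varphi(1).
\]
The nonzero eigenvalues of $\Sigma_{i+1}$ are those of $G^t\Pi G\preceq G^tG$. By induction,
\[
\E\tr\Sigma_{i+1}^a\le\E\tr(G^tG)^a\le\E\tr\Sigma_i^a\le1 .
\]
H\"older's inequality then yields $\E\|G\|_F^2\le D^{1-1/a}\le D^{a-1}\le Me^q$.

\emph{Third step: the discarded terms.}
Put $F_i(x)=J_x\Sigma_iJ_x^t$. By Parseval's identity, (\ref{onestep}) and induction,
\[
\E\tr F_{i+1}=\E\|J_x\Pi G\|_F^2\le\E\|J_xG\|_F^2=\E\tr F_i\le1 .
\]
Parseval's identity also gives $\E\|J_x(G-\Pi G)\|_F^2\le\vartheta^{-q}Me^q=M(9e)^{-2q}$. By Cauchy--Schwarz, $F_{i+1}$ is within $2\sqrt M(9e)^{-q}$, in $L^1$, of the function (\ref{onestep}). That function is $F_i$ with noise applied to coordinate $i+1$, and noise is a contraction of $L^1$. Hence, with $Y(x)=J_x\Sigma_N^{1/2}$, which has degree at most $q$,
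\[
\|\mathsf T_\rho\Lambda-YY^t\|_{L^1}\le2N\sqrt M\,(9e)^{-q}.
\]
The part of $\mathsf T_\rho\Lambda$ of degree above $2q$ has $L^2$ norm at most $\rho^{2q}\le(9e)^{-q}$. A polynomial $P$ of degree at most $2q$ with values in a Euclidean space satisfies $\|P\|_{L^4}\le3^q\|P\|_{L^2}$, by Bonami's inequality \cite[Chapter 9]{OD}. By H\"older's inequality, $\|P\|_{L^2}\le9^q\|P\|_{L^1}$. Applying this to the part of $\mathsf T_\rho\Lambda-YY^t$ of degree at most $2q$, we conclude that
\[
\|\mathsf T_\rho\Lambda-YY^t\|_{L^2}\le(2N\sqrt M+2)\,e^{-q}\le4N\sqrt M\,e^{-q}.\qed
\]

\end{document}
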